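# Adaptive Design of Clinical Trials with Deadlines and Eroding Rewards: A Peak-Counting Approach

Claude

*Autonomous unpublished manuscript*

Clinical trials must finish by a deadline, and the reward from approval erodes while they run. Wang and Zenios showed that, when both features are absent, the optimal intensity of experimentation is U-shaped in the posterior belief. We extend their theorem to an arbitrary deadline and a broad class of time-dependent rewards. The optimal policy is unique, and at every time it is an interval policy using consecutive controls on the efficient frontier. Without a deadline it remains U-shaped, even though it is no longer stationary. With a deadline, the marginal value of information is U-shaped up to a single critical time and has exactly one interior peak afterwards. With $\tilde N$ efficient controls there are therefore at most $4(\tilde N-1)$ switching beliefs at any time, and this bound is attained for every $\tilde N$. We also solve the finite-horizon problem under constraints on the type I error, the type II error and the expected duration.

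*Key words:* clinical trial, adaptive design, sequential hypothesis testing, deadline, stochastic control.

## 1. Introduction

The designer of an adaptive trial decides when to stop and how quickly to collect evidence until then. Wang and Zenios (henceforth "WZ") model this as the control of a diffusion by a finite menu of experiments. Their main result, Theorem 2, says that the optimal controls are *unimodally consecutive*. As the belief crosses the continuation interval, the control moves down the efficient frontier one step at a time and then back up.

That result requires an unlimited horizon and constant rewards. WZ list these as the first two limitations of their model, since real protocols have a maximum duration and delay uses up patent life. Stationarity is also what drives the result. It makes the control an increasing function of the value, which is convex in the belief. Once time enters the problem, this argument is unavailable. We determine what replaces it.

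**Our Contributions.** First, we construct the optimal policy for time-dependent payoffs and any horizon, and prove that it is unique among all history-dependent, randomized policies (Theorem 1).

Second, our main result gives its shape (Theorem 2). The theorem contains WZ's Theorem 2 and shows that its conclusion survives eroding rewards. A deadline adds exactly one peak to the marginal value of information, and this peak never disappears once it has formed.

Third, for constant rewards we bound how long before the deadline the peak appears (Proposition 1). We also show that the full W-shaped policy occurs, so our bound on the number of switches is sharp (Proposition 2).

Fourth, for any finite deadline we solve the problem with error and duration constraints exactly (Theorem 3).

**The Organization of the Paper.** §2 reviews related work and §3 sets up the model. §4 characterizes the optimal policy, §5 adds constraints, and §6 concludes. All proofs are in the Electronic Companion.

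## 2. Literature Review

**Control of the Rate of Learning.** The closest results are stationary. Moscarini and Smith (2001) showed, for a strictly convex cost of information, that the level of experimentation increases with the value and hence is U-shaped or monotone in the belief. Harrison and Sunar (2015) introduced the efficient frontier for a finite menu, and WZ extended their solution to two-sided rewards. Campbell et al. (2025) allow any measurable cost, without discounting or a deadline, and find that a constant control is optimal whenever an optimum exists. We are not aware of an earlier bound on the number of switching beliefs under a deadline.

**Deadlines and Constraints.** Gapeev and Peskir (2004) solve the finite-horizon testing problem, and Ekström and Vaicenavicius (2015) treat general priors. Ankirchner and Klein (2020) constrain the expected duration. These papers have a single experiment. Converting error constraints into Bayesian penalties is a standard device in trial design (Eales and Jennison 1992). Our uniqueness result shows that it is exact here and needs no randomization.

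**Counting Oscillations.** One-dimensional parabolic equations create no new oscillations in the interior of their domain. This principle goes back to Sturm; see Matano (1982), Angenent (1988) and, for free boundaries, Friedman and Jensen (1978). Our task is to rule out peaks entering through two stopping boundaries that need not be monotone and are not known to be smooth.

We also borrow implicit time-stepping (used for stopping problems by Carr 1998), the smoothing argument of Nash (1958), and time-shift comparisons as in De Angelis and Peskir (2020). The view of a Bayes value as an envelope of affine payoffs is classical (Arrow et al. 1949).

## 3. Problem Formulation

The unknown state is $\theta\in\{0,a\}$. There are $N$ distinct controls, and control $j$ has information quality $\eta_j>0$ and cost $c_j>0$. We take the cheapest control to be unique; this matters only for the uniqueness statements. The deadline is $\bar T\in(0,\infty]$.

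All amounts are present values at time $0$. Control $j$ costs
$$k_j(t)=e^{-\lambda t}c_j+\mu$$
per unit time, where $\lambda>0$. The constant $\mu\ge0$ will serve as a multiplier in §5. Accepting hypothesis $i\in\{0,a\}$ at time $t$ and belief $y$ pays $g_i(t,y)$, which is affine in $y$ and continuously differentiable in $t$. Put $G=\max\{g_0,g_a\}$, and let $b_i=-\partial_tg_i$ be the cost of postponing decision $i$. We assume throughout:

- **(A1)** $g_0(t,0)>g_a(t,0)$ and $g_a(t,1)>g_0(t,1)$.
- **(A2)** $b_0(t,0)\ge0$ and $b_a(t,1)\ge0$. If $\bar T=\infty$, then also $\mu=0$ and $g_i,b_i\to0$ as $t\to\infty$.

Thus a designer who knows the state prefers the correct decision and gains nothing by waiting.

A *policy* started at time $t$ consists of a progressively measurable control $M$, a stopping time $T\in[t,\bar T]$ and an $\mathcal F_T$-measurable decision $\hat\theta$, on some filtered space. We allow $M_r$ to be a mixture of controls, with average quality $\eta(M_r)$ and average cost $k(r,M_r)$. The laws under the two hypotheses satisfy $dP_a=e^{L_r}dP_0$ on $\mathcal F_r$. As in WZ's diffusion model, $L_t=0$ and under $P_0$
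$$dL_r=-\tfrac12\eta(M_r)\,dr+\sqrt{\eta(M_r)}\,dB_r .$$

For a prior $y\in(0,1)$, the posterior is $\pi_r=ye^{L_r}/(1-y+ye^{L_r})$. Under $P^y=(1-y)P_0+yP_a$ it is a martingale with generator $\eta(M_r)\Gamma$, where
$$\Gamma=\rho(y)\,\partial_{yy},\qquad \rho(y)=y^2(1-y)^2/2 .$$
The economic benefit of the policy is
$$J=E^y\Big[g_{\hat\theta}(T,\pi_T)-\int_t^Tk(r,M_r)\,dr\Big]=(1-y)J_0+yJ_a, \tag{1}$$
where $J_\theta$ is its benefit in state $\theta$. The terminal payoff is zero if $T=\infty$. Let $V(t,y)$ be the supremum of (1).

**Remark 1.** The leading example is
$$g_0=e^{-\lambda t}\big[R_0(t)(1-y)-\kappa_0y\big],\qquad g_a=e^{-\lambda t}\big[R_a(t)y-\kappa_a(1-y)\big]. \tag{2}$$
Here the rewards and penalties are bounded and nonnegative, $R_0+\kappa_a>0$, $R_a+\kappa_0>0$, and each $\lambda R_i-R_i'$ is nonnegative and nonincreasing. This covers all smooth convex nonincreasing rewards. It also covers revenue that ends at a patent expiry date $t_P>\bar T$, for which $R_a(t)\propto1-e^{-\lambda(t_P-t)}$.

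We call (2) with constant rewards and $\mu=0$ the *stationary model*. WZ study the stationary model with $\bar T=\infty$.

## 4. The Optimal Policy

### 4.1. The Ordering of Controls

Number the vertices of WZ's efficient frontier $1,\dots,\tilde N$. This frontier is the increasing part of the lower convex hull of the points $(\eta_j,c_j)$, starting at the cheapest control. Its slopes $s_j=(c_{j+1}-c_j)/(\eta_{j+1}-\eta_j)$ are positive and strictly increasing. Set $s_0=0$ and $s_{\tilde N}=\infty$, and define
$$H_t(w)=\max_{j\le\tilde N}\{\eta_jw-k_j(t)\},\qquad F_t(p)=H_t^{-1}(p)=\min_{j\le\tilde N}\frac{k_j(t)+p}{\eta_j}.$$
If $s_{j-1}\le e^{\lambda t}w<s_j$, then $j$ maximizes $\eta_iw-k_i(t)$ over all $N$ controls. It is the only maximizer unless $e^{\lambda t}w\in\{s_1,\dots,s_{\tilde N-1}\}$. Finally, let
$$B_i(t,y)=F_t\big(b_i(t,y)\big)^+,\qquad \bar B(t)=\sup_{r\ge t,\ i,\ y}B_i(r,y).$$
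The quantity $B_i$ is the price of information at which experimenting just pays for postponing decision $i$.

### 4.2. The Optimal Interval Policy

We call $W=\Gamma V$ the *marginal value of information*. For finite $\bar T$, put $\Lambda=\partial_y(g_a-g_0)(\bar T,\cdot)>0$.

**THEOREM 1.** *Assume (A1) and (A2). Then $V$ is continuous. For each $t<\bar T$, $V(t,\cdot)$ is convex and $C^1$, and there are beliefs $0<l(t)<u(t)<1$ with $V=g_0$ on $[0,l(t)]$, $V=g_a$ on $[u(t),1]$, and $V>G$ in between. On $\mathcal C=\{V>G\}$, the function $V$ is $C^{1,2}$ and*
$$V_t+H_t(W)=0,\qquad 0\le W(t,y)\le\bar B(t)+\frac{\Lambda}{5\sqrt{\eta_1(\bar T-t)}}, \tag{3}$$
*where the last term is absent if $\bar T=\infty$. It is optimal to use the control*
$$m^*(t,y)=j\quad\text{when}\quad s_{j-1}\le e^{\lambda t}W(t,y)<s_j \tag{4}$$
*until $(t,\pi_t)$ leaves $\mathcal C$, and then to take the better decision. Every optimal policy coincides with this one, almost surely and at almost every time before stopping.*

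To describe the shape of $m^*$, we count the peaks of $W$.

**DEFINITION 1.** A function $w$ on an interval has *at least $n$ peaks* if there are points $y_0<\dots<y_{2n}$ with $w(y_i)>\max\{w(y_{i-1}),w(y_{i+1})\}$ for every odd $i$. Its *peak height* is the supremum of $w(y_1)$ over all such triples $y_0<y_1<y_2$.

Peaks of $W(t,\cdot)$ are always counted on $(l(t),u(t))$. We need two more conditions:

- **(A3)** $\partial_yb_0\le0\le\partial_yb_a$.
- **(A4)** $B_0(t,y)$ and $B_a(t,y)$ are nonincreasing in $t$.

Model (2) satisfies (A1)–(A3). In that model,
$$B_a=\Big[\min_{j\le\tilde N}\frac{\mu+e^{-\lambda t}\{c_j+(\lambda R_a-R_a')y-\lambda\kappa_a(1-y)\}}{\eta_j}\Big]^+,$$
and $B_0$ is analogous. So (A4) holds for all parameter values when $\mu=0$. It holds for every $\mu\ge0$ when $c_1\ge\lambda\max\{\kappa_0,\kappa_a\}$.

**THEOREM 2.** *Assume (A1)–(A4). For every $t<\bar T$ there are beliefs $l(t)=\zeta_0<\dots<\zeta_{D+1}=u(t)$ and controls $i_0,\dots,i_D$ such that $m^*(t,\cdot)=i_k$ on $(\zeta_k,\zeta_{k+1})$, apart from finitely many points. Moreover:*

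*i) $i_k\in\{1,\dots,\tilde N\}$ and $|i_k-i_{k-1}|=1$.*

*ii) $W(t,\cdot)$ has at most one peak. The sequence $\{i_k\}$ has at most one interior local maximum, and $D\le4(\tilde N-1)$.*

*iii) If $\bar T=\infty$, then $W(t,\cdot)$ has no peak at any time.*

*iv) If $\bar T<\infty$, there is a time $t^*<\bar T$, possibly negative, such that $W(t,\cdot)$ has no peak for $t\le t^*$ and exactly one for $t>t^*$. The peak height is nondecreasing in $t$ and tends to infinity as $t\uparrow\bar T$.*

*Whenever there is no peak, $\{i_k\}$ is unimodally consecutive: it strictly decreases and then strictly increases, with either part possibly empty.*

In WZ's setting, time homogeneity gives $V(t,y)=e^{-\lambda t}V(0,y)$. Then $l$, $u$ and $m^*$ do not depend on time, the exit time is finite, and (3) becomes their equations (28)–(29). Parts i) and iii) thus recover their Theorem 2.

**High-level Intuition.** Differentiating (3) formally gives $W_t+\Gamma H_t(W)=0$, a nonlinear heat equation run backward from the deadline. The kink of $G(\bar T,\cdot)$ is a point source for this equation. It produces one peak, which flattens as the time remaining grows.

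Economically, there are two reasons to hurry. Near a stopping boundary, a payoff is close and is being discounted. Near indifference, a forced decision is approaching. By part iv), the second reason always calls for the most informative control at some beliefs, however expensive that control is.

### 4.3. The Critical Time and Sharpness

In the stationary model, write $f(v)=\min_{j\le\tilde N}(c_j+\lambda v)/\eta_j$ and $\Sigma=R_0+R_a+\kappa_0+\kappa_a$. Let $\underline G=\min_yG(0,y)=(R_0R_a-\kappa_0\kappa_a)/\Sigma$.

**PROPOSITION 1.** *In the stationary model there is $\tau^*\in(0,\infty)$, independent of $\bar T$, such that $W(t,\cdot)$ has a peak if and only if $\bar T-t<\tau^*$. If $c_1+\lambda\underline G>0$, then*
$$\tau^*\le\frac1\lambda\ln\frac{e\,f(\max\{R_0,R_a\})+\Sigma\sqrt{\lambda/\eta_1}\,/5}{f(\underline G)}. \tag{5}$$

So WZ's structure holds exactly until a fixed time before the deadline. After that it can fail as badly as Theorem 2 allows.

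**PROPOSITION 2.** *Consider the stationary model with $R_0=R_a$ and $\kappa_0=\kappa_a$. For every $\tilde N\ge2$ there are a menu of $\tilde N$ efficient controls, a deadline, and an open interval of times at which the optimal control sequence is*
$$\tilde N,\dots,1,\dots,\tilde N,\dots,1,\dots,\tilde N .$$
*In particular, $D=4(\tilde N-1)$ at these times.*

## 5. Adaptation of the Optimal Policy to Constraints

Fix a prior $\pi_0\in(0,1)$. Let $\alpha=P_0(\hat\theta=a)$ and $\beta=P_a(\hat\theta=0)$. Working without a deadline, WZ control these errors by optimizing over policies with two prescribed constant boundaries, and they control $E(T)$ by heuristics. For any finite deadline, we can optimize over all policies.

**THEOREM 3.** *Assume (A1), (A2) and $\bar T<\infty$. Consider maximizing (1), started at $(0,\pi_0)$ with cost rates $e^{-\lambda t}c_j$, subject to*
$$\alpha\le\alpha_0,\qquad\beta\le\beta_0,\qquad E(T)\le\bar t .$$
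*Suppose some policy satisfies these constraints strictly. Then there are $\nu_0,\nu_a,\mu\ge0$ such that the unique solution is the policy of Theorem 1 for the payoffs $g_0-\nu_ay$ and $g_a-\nu_0(1-y)$ and the cost rates $e^{-\lambda t}c_j+\mu$.*

*In model (2), this policy satisfies all conclusions of Theorem 2 if the duration constraint is absent or slack, or if $c_1\ge\lambda\max\{\kappa_0,\kappa_a\}$.*

## 6. Discussion

Eroding rewards and deadlines affect an optimal trial differently. Erosion moves the thresholds and preserves the U shape. A deadline adds one region of more intense experimentation, and never more than one.

The analysis has limits. It concerns the diffusion model with two simple hypotheses and no switching costs. The thresholds are characterized through a convergent recursion for $V$, not in closed form. We have not shown that (A3) and (A4) are necessary. In particular, when the duration constraint binds and $c_1<\lambda\max\{\kappa_0,\kappa_a\}$, Theorem 3 identifies the optimal policy but does not bound its number of switches.

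## References

Angenent S (1988) The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* 390:79–96.

Ankirchner S, Klein M (2020) Bayesian sequential testing with expectation constraints. *ESAIM Control Optim. Calc. Var.* 26:51.

Arrow KJ, Blackwell D, Girshick MA (1949) Bayes and minimax solutions of sequential decision problems. *Econometrica* 17:213–244.

Campbell S, Gaitsgori G, Groenewald R (2025) A sequential testing problem with signal control. arXiv:2509.18209.

Carr P (1998) Randomization and the American put. *Rev. Financial Stud.* 11:597–626.

De Angelis T, Peskir G (2020) Global $C^1$ regularity of the value function in optimal stopping problems. *Ann. Appl. Probab.* 30:1007–1031.

Eales JD, Jennison C (1992) An improved method for deriving optimal one-sided group sequential tests. *Biometrika* 79:13–24.

Ekström E, Vaicenavicius J (2015) Bayesian sequential testing of the drift of a Brownian motion. arXiv:1509.00675.

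Friedman A, Jensen R (1978) Convexity of the free boundary in the Stefan problem and in the dam problem. *Arch. Rational Mech. Anal.* 67:1–24.

Gapeev PV, Peskir G (2004) The Wiener sequential testing problem with finite horizon. *Stoch. Stoch. Rep.* 76:59–75.

Harrison JM, Sunar N (2015) Investment timing with incomplete information and multiple means of learning. *Oper. Res.* 63:442–457.

Haussmann UG, Lepeletier JP (1990) On the existence of optimal controls. *SIAM J. Control Optim.* 28:851–902.

Krylov NV (1980) *Controlled Diffusion Processes* (Springer).

Krylov NV (1987) *Nonlinear Elliptic and Parabolic Equations of the Second Order* (Reidel).

Matano H (1982) Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *J. Fac. Sci. Univ. Tokyo Sect. IA* 29:401–441.

Moscarini G, Smith L (2001) The optimal level of experimentation. *Econometrica* 69:1629–1644.

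Nash J (1958) Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80:931–954.

Stroock DW, Varadhan SRS (1979) *Multidimensional Diffusion Processes* (Springer).

Wang L (1992) On the regularity theory of fully nonlinear parabolic equations: II. *Comm. Pure Appl. Math.* 45:141–178.

Wang Z, Zenios S. Adaptive design of clinical trials: A sequential learning approach. Manuscript submitted to *Operations Research*.

---

# Electronic Companion

We use three published facts, together with the classical strong maximum principle. The letter $K$ denotes a constant that may change from line to line.

**(F1)** Let a one-dimensional Itô process have locally bounded coefficients and a diffusion coefficient locally bounded away from zero. Then it spends zero time in any Lebesgue-null subset of the $(t,y)$-plane. Itô's formula holds for it for continuous $v$ with locally bounded weak derivatives $v_t,v_{yy}$ (Krylov 1980, Chapter 2, in particular Theorem 2.10.1).

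**(F2)** A one-dimensional stochastic differential equation with bounded Borel coefficients in $(t,x)$, and diffusion coefficient bounded away from zero, has a weak solution that is unique in law (Stroock and Varadhan 1979, Exercise 7.3.3 and §6.4). Applied to $L$, this shows that every Borel feedback rule defines a policy with a unique law.

**(F3)** Suppose $v_t,v_{yy}$ are locally bounded and $v_t+\max_j\{A_jv_{yy}-k_j\}=0$ a.e. on a relatively open subset of $[0,\infty)\times(0,1)$, for finitely many smooth $A_j>0$ and $k_j$. Then $v$ is $C^{1,2}$ there. This is the Evans–Krylov theorem (Krylov 1987, Wang 1992).

## Appendix EC.1. Proof of Theorem 1

We solve one implicit time step, bound the iterates, pass to the limit, verify optimality, and prove uniqueness.

### EC.1.1. Step I: One Step Backward in Time

Let $\mathcal U_s$ be the class of convex functions $U$ on $[0,1]$ with the following property: for some $0<l\le u<1$, $U$ equals $g_0(s,\cdot)$ on $[0,l]$, equals $g_a(s,\cdot)$ on $[u,1]$, and exceeds $G(s,\cdot)$ on $(l,u)$. By (A1), $G(s,\cdot)\in\mathcal U_s$.

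Let $t=s-h$. Write $\bar H$ and $\bar b_i$ for the averages of $H_r$ and $b_i(r,\cdot)$ over $r\in[t,s]$, and put $\bar F=\bar H^{-1}$. The slopes of $\bar H$ lie in $[\eta_1,\eta_{\tilde N}]$, and $\bar H(0)<0$.

**LEMMA EC.1.** *For each $U\in\mathcal U_s$ there is $v\in\mathcal U_t\cap C^1$, with boundaries $l'<u'$, such that $v$ is $C^2$ on $[l',u']$ and $p=(v-U)/h$ satisfies*
$$\Gamma v=\bar F(p)\ \text{ on }[l',u'],\qquad p\ge\bar H(0)\ \text{ on }[0,1], \tag{6}$$
$$\Gamma v(l'+)\le\max_{r\in[t,s]}B_0(r,l'),\qquad\Gamma v(u'-)\le\max_{r\in[t,s]}B_a(r,u'). \tag{7}$$

*Proof.* We shoot from the lower boundary, as Harrison and Sunar do in the stationary problem. Abbreviate $g_i=g_i(t,\cdot)$. For $x\in(0,1)$, let $v_x$ be the $C^1$ function that equals $g_0$ on $[0,x]$ and solves
$$\Gamma v_x=\bar F\big((v_x-U)/h\big)^+\quad\text{on }(x,1).$$
The right side is Lipschitz in $v_x$. So $v_x$ exists on $[0,1)$ and depends continuously on $x$, in $C^1$ on compact subsets. It is convex, and $v_x\ge g_0$.

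Near $0$ we have $(v_x-U)/h\ge\bar b_0$, and $\bar F(\bar b_0(0))>0$ by (A2). Hence, for small $x$, $v_x''\ge\epsilon/y^2$ on $(x,2x)$ with $\epsilon>0$ independent of $x$. Thus $v_x'(2x)\to\infty$ as $x\to0$. By (A1) and convexity, $v_x>g_a$ everywhere when $x$ is small.

Let $X$ be the set of $x$ for which $v_x<g_a$ somewhere. It is open, contains all $x$ near $1$, and omits all small $x$. So $x^*=\inf X$ is positive and $v_{x^*}\ge g_a$.

Near $1$, this last inequality gives $(v_{x^*}-U)/h\ge\bar b_a$, and hence $v_{x^*}''\ge\epsilon/(1-y)^2$. Therefore $v_{x^*}'(z)>g_a'$ at some $z<1$. For $x\in X$ close to $x^*$, the convex function $v_x-g_a$ then attains its negative minimum in $[0,z]$. In the limit, $v_{x^*}$ touches $g_a$ tangentially at a first point $u'\in(0,z]$.

Let $v=v_{x^*}$ on $[0,u']$ and $v=g_a$ afterwards. Let $l'$ be the last point where $v=g_0$. Since $v$ is convex and $C^1$ and $g_0'<g_a'$, we have $l'<u'$ and $v\in\mathcal U_t$.

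Both $p(0)$ and $p(1)$ exceed $\bar H(0)$. On a component of $\{p<\bar H(0)\}$, the function $v$ would be affine. Then $p$ would be concave there and equal to $\bar H(0)$ at both ends, which is impossible. This proves (6).

Finally, $U\ge g_0(s,\cdot)$ gives $p(l')\le\bar b_0(l')$. Averaging $b_0(r,l')\le H_r(B_0(r,l'))$ over $r$ gives the first part of (7). The second is symmetric. □

### EC.1.2. Step II: Bounds on the Iterates

Fix a finite terminal time $S$, a step $h$ dividing $S$, and $v_0\in\mathcal U_S$. Put $t_n=S-nh$. Iterating Lemma EC.1 gives $v_n\in\mathcal U_{t_n}$ with boundaries $l_n,u_n$. Write $p_n=(v_n-v_{n-1})/h$ and $W_n=\Gamma v_n$.

**LEMMA EC.2.** *(a) If $v_0'$ is Lipschitz, then $W_n\le\max\{\bar B(t_n),\sup W_0\}$.*

*(b) If $v_0=G(S,\cdot)$, and $\Lambda$ is the jump in its slope, then $W_n\le\bar B(t_n)+\Lambda/(5\sqrt{\eta_1nh})$ for $n\ge1$.*

*Proof.* Fix a last index $n'$ and a level $\gamma\ge\bar B(t_{n'})$. For $1\le n\le n'$, put $\varphi_n=(W_n-\gamma)^+$. By (6) and (7), $\varphi_n$ is Lipschitz and vanishes outside $(l_n,u_n)$. Define
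$$Q_n=\int\frac{\varphi_n}{\rho},\qquad E_n=\int\frac{\varphi_n^2}{\rho},\qquad I_n=\int(\varphi_n')^2,\qquad S_n=\max\varphi_n .$$

On a component $(z_1,z_2)$ of $\{\varphi_n>0\}$, the function $p_n$ exceeds its common value at the two ends. So $p_n'(z_1+)\ge0\ge p_n'(z_2-)$. Since $v_n''-v_{n-1}''=hp_n''$, the measure $v_n''$ gives this component no more mass than $v_{n-1}''$ does. Subtracting $\gamma\int\rho^{-1}$ and summing over components gives $Q_n\le Q_{n-1}$, whenever $W_{n-1}$ is a bounded function. This proves (a).

In case (b), the same argument gives $Q_n\le Q_1\le\Lambda$. Applied at the level $\gamma+S_{n-1}$, it gives $S_n\le S_{n-1}$.

Next integrate $v_n''-v_{n-1}''=hp_n''$ against $\varphi_n$. By (6), $p_n'\varphi_n'\ge\eta_1(\varphi_n')^2$. By convexity, $\varphi_n(W_n-W_{n-1})\ge(\varphi_n^2-\varphi_{n-1}^2)/2$. Hence
$$h\eta_1I_1\le\Lambda S_1,\qquad 2h\eta_1I_n\le E_{n-1}-E_n\quad(n\ge2).$$
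Also
$$2S_n^{3/2}\le\int|(\varphi_n^{3/2})'|\le\tfrac32\Big(I_n\int\varphi_n\Big)^{1/2}.$$
Since $\rho\le1/32$, we have $\int\varphi_n\le\Lambda/32$, and so $S_n^3\le\Lambda I_n/50$.

Put $A=\Lambda^2/(\eta_1h)$. We show by induction that $S_n\le\frac15\sqrt{A/n}$. For $n=1$ the estimates above give $S_1^2\le A/50$. For $n\ge2$, let $m=\lfloor n/2\rfloor\ge n/3$, sum the energy inequality from $m+1$ to $n$, and use $E_m\le\Lambda S_m$. This gives
$$S_n^3\le\frac{AS_m}{50n}\le\frac{\sqrt3}{250}\Big(\frac An\Big)^{3/2}\le\frac1{125}\Big(\frac An\Big)^{3/2}.$$
Taking $n=n'$ and $\gamma=\bar B(t_{n'})$ proves (b). □

### EC.1.3. Step III: Passage to the Limit

Start from $v_0=G(S,\cdot)$ and let $h\to0$. Take $S=\bar T$ if the deadline is finite, and let $S\to\infty$ at the same time otherwise.

The slopes of $v_n$ lie between those of $g_0(t_n,\cdot)$ and $g_a(t_n,\cdot)$. Outside $(l_n,u_n)$ we have $p_n\le\max_i\bar b_i$. With (6) and Lemma EC.2, this gives $|p_n|\le K(1+(nh)^{-1/2})$. The piecewise linear interpolations in time are therefore equicontinuous, and a subsequence converges locally uniformly to a function $v$.

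The limit is convex in $y$ and satisfies
$$G\le v\le(1-y)g_0(t,0)+yg_a(t,1).$$
It equals $G$ at a finite deadline, and it tends to zero as $t\to\infty$ if there is none. The derivative $v_t$ is bounded away from the deadline. For every $t<\bar T$, $\Gamma v(t,\cdot)$ satisfies the bound in (3). We claim that
$$v_t+H_t(\Gamma v)\le0\ \text{ a.e., with equality a.e. on }\{v>G\}. \tag{8}$$

By (6), $p_n\ge\eta_jW_n-\bar k_j$ for each $j\le\tilde N$, where $\bar k_j$ is the average of $k_j$ over the step. These linear inequalities pass to weak limits and give the inequality in (8).

For the equality, take a compact rectangle in $\{v>G\}$ and a smooth cutoff $\chi(y)$ supported in its belief interval. For small $h$, that interval lies in $(l_n,u_n)$ at all grid times of the rectangle. Integrate $v_n''-v_{n-1}''=hp_n''$ against $\chi^2W_n$. Since $W_n$ is bounded, Young's inequality gives
$$\frac12\int\frac{\chi^2(W_n^2-W_{n-1}^2)}{\rho}\le-h\int p_n'\,(\chi^2W_n)'\le-\frac{h\eta_1}2\int\chi^2(W_n')^2+Kh .$$
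Summing over $n$ shows that $v_n'''$, viewed as a step function of time, is bounded in $L^2_{\rm loc}(\{v>G\})$. Interpolating between this bound and the uniform convergence of $v_n$ gives $W_n\to\Gamma v$ in $L^2_{\rm loc}(\{v>G\})$. So $p_n=\bar H(W_n)$ passes to the limit, which proves (8).

### EC.1.4. Step IV: Verification

Since $\Gamma v\ge0$, the maximum defining $H_t(\Gamma v)$ dominates all $N$ controls. By (8), (F1) and localization,
$$v(r,\pi_r)-\int_t^rk(r',M_{r'})\,dr' \tag{9}$$
is a bounded supermartingale under every policy. By (F2), some policy uses a maximizing control in feedback form. Under that policy, (9) is a martingale until $v=G$. Optional stopping gives $v=V$.

By (F3), $V$ is $C^{1,2}$ on $\mathcal C$. Hence (3) holds and the rule (4) is optimal.

Fix $t<\bar T$. The function $V(t,\cdot)$ is convex, is $C^1$ on $(0,1)$, and equals $G$ at both endpoints. So $\{V=g_0\}=[0,l(t)]$ and $\{V=g_a\}=[u(t),1]$. The kink of $G(t,\cdot)$ lies strictly between these sets, because $V$ cannot touch $G$ there.

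To see that $l(t)>0$, fix $s\in(t,\bar T)$ and $K\ge0$ with $V(s,y)\le g_0(s,y)+Ky$. By (A1) and (A2), there are $y_1,\epsilon>0$ such that, on $[t,s]\times[0,y_1]$,
$$g_0\ge g_a,\qquad b_0(r,y)-\frac{Ky}{s-t}\ge H_r(\epsilon).$$
Let $Z\in C^1$ vanish on $[0,\delta]$ and satisfy $\Gamma Z=\epsilon$ on $(\delta,y_1]$. Then $Z(y_1)\to\infty$ as $\delta\to0$. The function
$$\psi(r,y)=g_0(r,y)+Z(y)+Ky\,\frac{r-t}{s-t}$$
satisfies $\psi\ge G$ and $\psi_r+H_r(\Gamma\psi)\le0$ on the rectangle. For small $\delta$, it also dominates $V$ on the sides $r=s$ and $y=y_1$.

Run the optimal policy until it stops or reaches one of these sides. This gives $V(t,y)\le\psi(t,y)=g_0(t,y)$ for $y\le\delta$. Thus $l(t)>0$, and symmetrically $u(t)<1$.

**Remark EC.1 (Restarting).** For $s<\bar T$ we now know that $V(s,\cdot)\in\mathcal U_s$ and that its derivative is Lipschitz. Start the recursion from $S=s$ and $v_0=V(s,\cdot)$. By Lemma EC.2(a), Step III applies again. Any limit satisfies (8) on $[0,s)$, dominates $G$, and has terminal value $V(s,\cdot)$. By (9), both this limit and $V$ equal the value of the problem with horizon $s$ and that terminal value. So the restarted recursion converges to $V$ on $[0,s]$.

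### EC.1.5. Step V: Uniqueness

**LEMMA EC.3.** *For each $s>0$, the set $\{(t,y)\in\mathcal C:W=se^{-\lambda t}\}$ is Lebesgue-null.*

*Proof.* Let $q=[V(t,y)-V(t+\delta,y)]/\delta$. On compact subsets of $\mathcal C$, $q$ is bounded uniformly in small $\delta$. Subtracting (3) at the two times gives $q_t+\tilde\eta\rho q_{yy}=O(1)$, with a measurable coefficient $\tilde\eta\in[\eta_1,\eta_{\tilde N}]$.

Take a smooth $\chi$ compactly supported in the interior of $\mathcal C$, and put $x=\chi^2q$. Then $|x_t+\tilde\eta\rho x_{yy}|\le K(1+|\chi q_y|)$. Multiply by $x_{yy}$ and use $\iint x_tx_{yy}=0$. In $L^2$ norms, this gives
$$\|x_{yy}\|\le K(1+\|\chi q_y\|).$$
Integration by parts gives
$$\|\chi q_y\|^2=-\iint q\,(\chi^2q_y)_y\le K(1+\|\chi q_y\|+\|x_{yy}\|).$$
So $\|\chi q_y\|$, $\|x_{yy}\|$ and $\|x_t\|$ are bounded uniformly in $\delta$.

Hence $p=-V_t$ has $p_t,p_y,p_{yy}\in L^2_{\rm loc}$. It follows that $W=F_t(p)$ has a weak time derivative in $L^2_{\rm loc}$, and $W_t=-\rho p_{yy}$.

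A weak derivative vanishes a.e. on each level set of the function. On the set in the lemma, $p=H_t(se^{-\lambda t})$ depends only on $t$. So $p_y=0$, and then $p_{yy}=0$, a.e. on that set. Thus $W_t=0$ a.e. there. But the same principle gives $W_t=-\lambda se^{-\lambda t}\ne0$ a.e. there, so the set is null. □

We record two consequences of (1). If a policy is optimal at $(t,y)$, its affine payoff supports $V(t,\cdot)$ at $y$. For any policy, (A1) and (A2) bound the terminal payoff in state $0$ by $g_0(t,0)$. So every optimal policy satisfies
$$V(t,y)-yV_y(t,y)=J_0\le g_0(t,0)-E_0\int_t^Tk_1(r)\,dr. \tag{10}$$

Now take any optimal policy, and let $\sigma$ be its exit time from $\mathcal C$. Optimality makes (9) a martingale up to $T$ and forces $V=g_{\hat\theta}$ at $(T,\pi_T)$ when $T<\infty$. Hence $T\ge\sigma$, and only maximizing controls are used before $\sigma$. By Lemma EC.3 and (F1), the control equals $m^*$ at almost every such time.

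To show that $T=\sigma$, let $X_\theta$ be the expected payoff from $\sigma$ onward in state $\theta$, conditional on $\mathcal F_\sigma$. Apply (9) to the same policy under every rational prior. On $\{\sigma<\bar T\}$ this gives, almost surely,
$$(1-z)X_0+zX_a\le V(\sigma,z)\quad\text{for all }z\in[0,1].$$
By optimality, equality holds at $z=\pi_\sigma$. If $\pi_\sigma\le l(\sigma)$, the only supporting line there is $g_0(\sigma,\cdot)$, so $X_0=g_0(\sigma,0)$. The conditional form of the inequality in (10) then forces $T=\sigma$ under $P_0$. The same holds under $P_a$, since $\{T>\sigma\}\in\mathcal F_\sigma$. The upper boundary is symmetric.

The decision can be ambiguous only if $T=\bar T$ and $\pi_T$ is at the kink of $G$. If that event had positive probability, the two ways of breaking the tie would give optimal policies with different values of $J_0$. This contradicts the equality in (10), and Theorem 1 is proved. □

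## Appendix EC.2. Proof of Theorem 2

### EC.2.1. Step I: One Time Step Creates No Peak

Call $U\in\mathcal U_s$ *regular* if it is $C^1$ on $[0,1]$, is $C^2$ on $[l,u]$, and satisfies
$$\Gamma U(l+)\le B_0(s,l),\qquad\Gamma U(u-)\le B_a(s,u).$$
By (7) and (A4), every function produced by Lemma EC.1 is regular. Condition (A4) also gives
$$\bar F(\bar b_i(y))^+\ge B_i(s,y). \tag{11}$$
Indeed, if $B_i(s,y)>0$, then $b_i(r,y)\ge H_r(B_i(s,y))$ for all $r\le s$, and we average over the step.

**LEMMA EC.4.** *Let $U$ and $v$ be as in Lemma EC.1, and count the peaks of $\Gamma U$ and $\Gamma v$ on their respective continuation intervals.*

*(a) If $U=G(s,\cdot)$, then $\Gamma v$ has at most one peak.*

*(b) If $U$ is regular, then $\Gamma v$ has no more peaks than $\Gamma U$. If it has any, its peak height is at most that of $\Gamma U$.*

*Proof.* By (6), $\Gamma v$ is a strictly increasing function of $p$ on $[l',u']$. In case (a), $p$ is convex on each side of the kink of $U$. Of any five points forming two peaks, the first three or the last three lie on one side. This contradicts convexity.

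For (b), write $w=\Gamma U$ and $\hat w=\Gamma v$, extended continuously to $[l,u]$ and $[l',u']$ respectively. The function $p$ is $C^1$, and it is convex on $[0,l]$ and on $[u,1]$. On $[\underline y,\bar y]=[l,u]\cap[l',u']$ it is $C^2$, with
$$\hat w-w=h\rho p''. \tag{12}$$
Let $y_0<\dots<y_{2n}$ form $n\ge1$ peaks of $\hat w$. We move these points, keeping the strict alternation of $\hat w$, until $w\ge\hat w$ at the odd points and $w\le\hat w$ at the even ones.

*Odd points.* Replace each odd $y_i$ by a maximizer of $p$ on $[y_{i-1},y_{i+1}]$. It is interior, so $p'(y_i)=0$. If $y_i\le l$, convexity would give $p(y_{i-1})\ge p(y_i)$, which is false. Similarly $y_i<u$. So $y_i\in(\underline y,\bar y)$, and (12) gives $w(y_i)\ge\hat w(y_i)$.

*Inner even points.* Replace each by a minimizer of $p$ between its two new neighbors. Then (12) gives $w(y_i)\le\hat w(y_i)$.

*Outer points.* Let $z$ minimize $p$ on $[\underline y,y_1]$. We first check that $p(z)<p(y_1)$. This is clear if $y_0\ge\underline y$. Otherwise $y_0<\underline y=l$, and $p(z)=p(y_1)$ would make $p$ constant on $[l,y_1]$. Then $p'(l)=0$, and convexity on $[0,l]$ gives $p(y_0)\ge p(y_1)$, a contradiction.

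Next we check that $w(z)\le\hat w(z)$. There are three cases.

1. If $z>\underline y$, then $z$ is an interior minimum and (12) applies.
2. If $z=l\ge l'$, then $U(l)=g_0(s,l)$ gives $p(l)\ge\bar b_0(l)$. By (6), (11) and regularity,
$$\hat w(l)\ge\bar F(\bar b_0(l))^+\ge B_0(s,l)\ge w(l).$$
3. If $z=l'>l$, then $v'(l')=\partial_yg_0(t,\cdot)$ and $U'(l')\ge\partial_yg_0(s,\cdot)$. So $p'(l')\le\bar b_0'\le0$ by (A3). Since $l'$ minimizes $p$ on $[l',y_1]$, we must have $p'(l')=0$ and $p''(l'+)\ge0$. Again (12) applies.

Replace $y_0$ by $z$, and treat $y_{2n}$ symmetrically. The new points form $n$ peaks of $w$, each at least as high as the original peak of $\hat w$. By continuity, the outer points can be moved slightly into $(l,u)$. □

These conclusions survive the limit. Fix $t$ and take grid times $t_n\to t$. Then $W_n\to W(t,\cdot)$ as distributions, and each compact subset of $(l(t),u(t))$ eventually lies in $(l_n,u_n)$.

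Suppose $y_0<\dots<y_{2k}$ form $k$ peaks of the continuous function $W(t,\cdot)$, and let $\epsilon>0$. Averaging over small disjoint neighborhoods of these points yields, for small $h$, nearby points at which
$$W_n>W(t,y_i)-\epsilon\ \ (i\text{ odd}),\qquad W_n<W(t,y_i)+\epsilon\ \ (i\text{ even}).$$
So neither the number of peaks nor the peak height can increase in the limit. By Lemma EC.4 and induction, **$W(t,\cdot)$ has at most one peak.** Being bounded, it therefore has one-sided limits at $l(t)$ and $u(t)$.

### EC.2.2. Step II: The Boundary Values

**LEMMA EC.5.** *For every $t<\bar T$, the function $V(t,\cdot)$ is regular.*

*Proof.* By symmetry, it remains to show that $W(t,l(t)+)\le B_0(t,l(t))$. Run the optimal policy from $(t,y)$ and let $y\downarrow l(t)$.

The left side of (10) tends to $g_0(t,0)$, so $T\to t$ in $P_0$-probability. On bounded time intervals the likelihood ratios are uniformly bounded in $L^2(P_0)$. Hence $T\to t$ in $P^y$-probability as well.

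Fix $s\in(t,\bar T)$ and put $\sigma=T\wedge s$. Since $E^y(\pi_\sigma-y)^2\le KE^y(\sigma-t)$, we have $(\sigma,\pi_\sigma)\to(t,l(t))$ in probability. At that point $g_0>g_a$. So the event $\mathcal E=\{T<s,\ \hat\theta=0\}$ has probability tending to one.

Apply (9) to the optimal policy, and to the same policy started $\delta$ later. Since the cost rates decrease in time,
$$V(t,y)-V(t+\delta,y)\le E^y\big[V(\sigma,\pi_\sigma)-V(\sigma+\delta,\pi_\sigma)\big].$$
On $\mathcal E$, the integrand is at most $g_0(T,\pi_T)-g_0(T+\delta,\pi_T)$. Elsewhere it is at most $K\delta$, with $K$ independent of $y$. Dividing by $\delta$ and letting $\delta\to0$ gives
$$H_t(W(t,y))=-V_t(t,y)\le E^y[b_0(T,\pi_T);\mathcal E]+KP^y(\mathcal E^c).$$
As $y\downarrow l(t)$, the right side tends to $b_0(t,l(t))$. Applying $F_t$ finishes the proof. □

### EC.2.3. Step III: Proof of Theorem 2

For $j<\tilde N$, let $\chi_j(y)=\mathbf 1\{W(t,y)\ge s_je^{-\lambda t}\}$, so that $m^*=1+\sum_j\chi_j$. Five changes of value of $\chi_j$ along an increasing sequence of beliefs would produce two peaks of $W$. So each $\chi_j$ is a step function with at most four changes. Since $W$ is continuous, different $\chi_j$ change at different beliefs. This gives the interval form, part i), and $D\le4(\tilde N-1)$.

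If $\{i_k\}$ has $n$ interior local maxima, then $W$ has at least $n$ peaks. This proves part ii) and the last assertion of the theorem.

Now let $t<s<\bar T$. Restart the recursion from $V(s,\cdot)$ as in Remark EC.1. By Lemma EC.5, Lemma EC.4(b) applies at every step. Passing to the limit as in Step I, we obtain:
$$\text{if }W(t,\cdot)\text{ has a peak, then }W(s,\cdot)\text{ has a peak of at least the same height.} \tag{13}$$

If $\bar T=\infty$, then $\sup W(s,\cdot)\le\bar B(s)\to0$ as $s\to\infty$. A peak has positive height, so (13) excludes it. This is part iii).

If $\bar T<\infty$, then $\sup W(t,\cdot)\to\infty$ as $t\uparrow\bar T$. Otherwise the uniform limit $G(\bar T,\cdot)$ of $V(t,\cdot)$ would have no kink. The boundary values of $W$ stay below $\bar B(0)$ by Lemma EC.5. So near $\bar T$ there is a peak, and its height diverges.

The set of times with a peak is relatively open in $[0,\bar T)$, because $W$ is continuous on $\mathcal C$. By (13), it is an interval ending at $\bar T$, on which the peak height is nondecreasing. This is part iv). □

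## Appendix EC.3. Proof of Propositions 1 and 2

*Proof of Proposition 1.* In the stationary model, $V(t,y)=e^{-\lambda t}v(\bar T-t,y)$. Here $v(\tau,y)$ does not depend on $\bar T$ and is nondecreasing in the remaining time $\tau$. By Theorem 2, a peak is present exactly when $\tau<\tau^*$, for some $\tau^*\in(0,\infty]$.

Monotonicity of $v$ gives $-V_t\ge\lambda V$. Hence $W\ge e^{-\lambda t}f(v)$ on $\mathcal C$. Let $A$ be the numerator in (5). By (3), $W(\bar T-1/\lambda,\cdot)\le e^{-\lambda\bar T}A$. So by (13), a peak at remaining time $\tau\ge1/\lambda$ requires
$$e^{\lambda\tau}f\big(\min_yv(\tau,y)\big)\le A. \tag{14}$$
Note that $f(v)>0$ exactly when $v>-c_1/\lambda$. Since $v\ge\underline G$ and $A\ge ef(\underline G)$, (14) proves (5).

For general parameters, use control 1 for a fixed time $\tau_0$ and decide by the sign of $L$. Both error probabilities are at most $e^{-\eta_1\tau_0/8}$. Thus, for $\tau\ge\tau_0$,
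$$v(\tau,y)\ge-\frac{c_1}\lambda+e^{-\lambda\tau_0}\Big(\frac{c_1}\lambda-\max\{\kappa_0,\kappa_a\}\,e^{-\eta_1\tau_0/8}\Big).$$
For large $\tau_0$ the right side exceeds $-c_1/\lambda$. Then (14) fails for large $\tau$, so $\tau^*<\infty$. □

*Proof of Proposition 2.* Begin with a single control $(\eta,c)$, and choose $\bar T>\tau^*$, so that $t^*>0$. Then $W$ is symmetric about $y=1/2$, and the continuation intervals shrink with time. Equation (3) is now linear. So $W$ is smooth on $\mathcal C$, and $q=W_y$ solves
$$q_t+\eta(\rho q_y)_y=0.$$

We claim that $q(t,y)>0$ at some point with $t>t^*$ and $1/2<y<u(t)$. Suppose not. At time $t^*$ there is no peak, so symmetry gives $q\ge0$ on $(1/2,u(t^*))$. Continuity from later times then gives $q=0$ there. Apply the strong maximum principle on rectangles $[t^*,t]\times[1/2,y]\subset\mathcal C$. It gives $q=0$ at all later times, which contradicts the presence of a peak.

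Fix a time $t$ as in the claim. On $[1/2,u(t))$, the function $W(t,\cdot)$ increases somewhere. It also decreases somewhere, because it is symmetric and has a peak. It has no peak within this half-interval, since reflection would produce a second one. So there are $1/2\le z_1<z_2<z_3<u(t)$ with
$$W(t,z_2)<\min\{W(t,z_1),W(t,z_3)\}.$$
Choose $s_1<\dots<s_{\tilde N-1}$ so that every $s_je^{-\lambda t}$ lies strictly between the two sides of this inequality. At the five beliefs
$$1-z_3<1-z_2<z_1<z_2<z_3,$$
$W(t,\cdot)$ is alternately above and below all of these levels, starting above.

Now take the menu $\eta_j=\eta+(j-1)\epsilon$, with $c_1=c$ and $c_{j+1}=c_j+\epsilon s_j$. All its controls are efficient, and its frontier slopes are the $s_j$. Its value satisfies $V^\epsilon\ge V$.

Under any policy for this menu, the process (9) formed with $V$ has drift at most $K\epsilon(1+W)$. By (3), this is bounded by $\epsilon$ times an integrable function of time. So $V^\epsilon\le V+K\epsilon$, and $W^\epsilon(t,\cdot)\to W(t,\cdot)$ as distributions.

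For small $\epsilon$, the same strict alternation therefore holds for $W^\epsilon$ at five nearby beliefs. By continuity it persists at nearby times. The controls at those beliefs are $\tilde N,1,\tilde N,1,\tilde N$, and parts i) and ii) of Theorem 2 force the stated sequence. □

## Appendix EC.4. Proof of Theorem 3

Let $\mathcal Z\subset\mathbb R^4$ be the set of vectors $(J,\alpha,\beta,E(T))$ attained by policies. It is bounded, and an initial randomization shows that it is convex. We show that it is closed by the usual compactness argument for relaxed controls (Haussmann and Lepeletier 1990).

Let $A_r^j$ be the time allocated to control $j$ up to time $r$. For any sequence of policies, the $P_0$-laws of $(L,A,T,\hat\theta)$ are tight. This is because $A$ is Lipschitz, $L$ has bounded coefficients, and $T\le\bar T$. Under each policy, the processes
$$Y=L+\tfrac12\sum_j\eta_jA^j\qquad\text{and}\qquad Y^2-\sum_j\eta_jA^j$$
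are martingales with uniformly bounded moments of all orders.

They remain martingales under any weak limit, in the right-continuous filtration generated by $L$, $A$ and the events $\{T\le r,\hat\theta=i\}$. To check this, pass to the limit at times that are not atoms of the limiting $T$, and then use path continuity. The limit is therefore a policy, with $M=dA/dr$.

Each coordinate of $(J,\alpha,\beta,E(T))$ is the $P_0$-expectation of a continuous functional bounded by $K(1+e^{L_{\bar T}})$. Since $E_0e^{2L_{\bar T}}$ is uniformly bounded, these expectations converge. Thus $\mathcal Z$ is compact, and a constrained optimum exists.

By strict feasibility, the Lagrange multiplier theorem on the convex set $\mathcal Z$ gives $\nu_0,\nu_a,\mu\ge0$ such that every constrained optimum maximizes
$$J-\nu_0(1-\pi_0)\alpha-\nu_a\pi_0\beta-\mu E(T)$$
over all policies. This is the objective (1) for the modified payoffs and costs in the theorem. The modification preserves (A1) and leaves $b_0$ and $b_a$ unchanged. By Theorem 1 the maximizer is unique, so it is the unique constrained optimum.

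In model (2), condition (A3) is also unchanged. If the duration constraint is absent or slack, then $\mu=0$ and (A4) holds. If $c_1\ge\lambda\max\{\kappa_0,\kappa_a\}$, then (A4) holds for every $\mu$, as noted in §4.2. In either case Theorem 2 applies. □
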